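# Limits of Natural Encryption in Large LQG Deep Structured Teams: Privacy–Cost Frontier and Long-Run Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agents of a linear quadratic Gaussian (LQG) deep structured team attain the centralized optimum by sharing one weighted average of their measurements. This average has been described as a natural encryption of their data. We determine how far that encryption can be improved. Leakage is the mutual information between the view of a coalition of at most $k$ agents and the primitive random variables of an outside agent, summed over outside agents.

We prove a lower bound on the cost of every protocol that meets a leakage budget, including nonlinear and randomized protocols. The bound is given by a semidefinite program whose size does not depend on the number of agents. For a fixed horizon and a positive budget, it is attained in the limit where every coalition has vanishing influence. It suffices that a trusted hub observe the average and add common and zero-sum Gaussian masks.

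For time-invariant teams with stationary boundary conditions and sufficiently small coalition influence, we also find the order of the long-run cost of a small leakage rate $\ell$. It depends on the modes of the deep closed loop without communication. Exponentially unstable modes cost $\ell^{-1}$. A unit-circle Jordan block of size $m$ costs $\min\{\ell^{-(2m-1)},(k/\ell)^{(2m-1)/(2m+1)}\}$. Against large coalitions, privacy is therefore more expensive for a double integrator than for an exponentially unstable mode.

## I. Introduction

Large networks of loads, vehicles or robots are often coordinated by circulating an aggregate of local measurements. An aggregate is cheap to transmit, and it appears to hide the individuals behind it. However, whatever helps an agent steer the aggregate also tells it something about the agents who make up that aggregate.

Arabneydi and Aghdam [1] solve the LQG deep structured team under imperfect deep state sharing (IDSS), where each agent sees its own measurement and a weighted average of all measurements. They observe, without quantifying it, that the average gives a "natural encryption" of local data. They also propose a blind strategy that shares nothing. With $n$ agents, sharing is worth order $1/n$ in cost, as in related mean-field teams [2], [3]. This raises the question whether another protocol could keep that benefit while revealing less.

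Much of the work on privacy in LQG systems analyzes or optimizes a prescribed mechanism. Examples are input perturbation [4], [5], linear aggregation followed by white noise [6], [7], and linear Gaussian distortion [8]. The closest result that covers all mechanisms is due to Tanaka, Skoglund, Sandberg and Johansson [9]. They minimize the directed information from a single plant to a cloud controller. That criterion protects the whole state, whereas natural encryption exposes the aggregate and protects each individual. Rassouli, Rosas and Gündüz [10] study an individual criterion in a static setting. They show that a message can be very informative about a data set while being independent of every sample. We know of no earlier lower bound over all protocols for individual leakage in a dynamic team.

In this paper, we obtain three results for the model of [1] with zero-mean primitives and nonsingular measurement noise.

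1. We bound the cost of every protocol in terms of its leakage. For a fixed horizon and a positive budget, the bound becomes exact as the influence of coalitions vanishes (Theorem 1).
2. In the same limit, we identify both ends of the frontier (Theorem 2). The leakage of IDSS can be reduced at no cost exactly when an explicit matrix lacks full column rank. A protocol with vanishing leakage gains nothing over the blind strategy at order $1/n$.
3. For stationary teams with sufficiently small coalition influence, we find the order of the long-run cost of a small leakage rate $\ell$ (Theorem 3).

The table summarizes the third result. Its entries are the order of $n$ times the excess cost per step. In a *common* protocol, all agents apply the same correction to their local controller, scaled by their influence factors. This includes the strategy of [1] driven by any commonly received noisy, quantized or delayed average.

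| Deep loop without communication | All protocols | Common protocols |
|---|---|---|
| Stable | bounded | bounded |
| Marginal, largest unit-circle Jordan block of size $m$ | $\min\{\ell^{-(2m-1)},(k/\ell)^{\frac{2m-1}{2m+1}}\}$ | $\ell^{-(2m-1)}$ |
| Unstable, no unit-circle eigenvalue | $\ell^{-1}$ | $\ell^{-1}$ |

Several ingredients come from earlier work. The gauge transformation and the two Kalman filters are from [1], [2]. The observation that actions themselves leak appears in [9]. Tracing attacks [11] exploit the correlation between an accurate average and its summands. Describing recommended actions by their second moments, with common and idiosyncratic noise, is familiar from information design [12]. Zero-sum masks are used in private consensus [13].

Section II formulates the problem. Section III derives the bounds in five steps. Section IV gives the main results and an extension, and Section V concludes.

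## II. Problem formulation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\dagger$ for the pseudoinverse. For a random vector, $\|\zeta\|=(\mathbb E|\zeta|^2)^{1/2}$. A signal without a time index is stacked over the horizon. A matrix is *causal* if it is block lower triangular. Information is measured in nats.

There are $n$ agents with nonzero influence factors satisfying $\frac1n\sum_i\alpha_i^2=1$. For any family $(q^i)$, let $\bar q=\frac1n\sum_i\alpha_iq^i$. For $1\le t\le T$,
$$
\begin{aligned}
x^i_{t+1}&=A_tx^i_t+B_tu^i_t+E_tw^i_t+\alpha_i(\bar A_t\bar x_t+\bar B_t\bar u_t+\bar E_t\bar w_t),\\
y^i_t&=C_tx^i_t+S_tv^i_t+\alpha_i(\bar C_t\bar x_t+\bar S_t\bar v_t),
\end{aligned}
$$
with $u^i_t\in\mathbb R^{d_u}$, $y^i_t\in\mathbb R^{d_y}$ and $x^i_1=E_0w^i_0+\alpha_i\bar E_0\bar w_0$.

The *private data* of agent $i$ is $\omega^i=(w^i_{0:T},v^i_{1:T})\in\mathbb R^{d_\omega}$. These vectors are independent and standard Gaussian. The cost is
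$$
J=\frac1n\,\mathbb E\sum_{i=1}^n\sum_{t=1}^{T+1}\Big(x^{i\top}_tQ_tx^i_t+u^{i\top}_tR_tu^i_t+\bar x_t^\top\bar Q_t\bar x_t+\bar u_t^\top\bar R_t\bar u_t\Big),
$$
with no action terms at time $T+1$. The zero-mean model of [1] is the case $\bar E_0=0$ with no terminal cost.

We call $(A,B,C,E,S,Q,R)$ the *local system*. The *deep system* has matrices $\tilde A=A+\bar A$, $\tilde B=B+\bar B$, and so on. The following assumption holds throughout.

**Assumption 1.** The matrices $Q_t,\tilde Q_t$ are positive semidefinite. The matrices $R_t,\tilde R_t,S_tS_t^\top,\tilde S_t\tilde S_t^\top$ are positive definite.

In a *protocol*, a trusted hub holds a random element $\rho$ independent of the private data. At time $t$ it knows $\mathcal F_t=\sigma(\rho,y^1_{1:t},\dots,y^n_{1:t})$, and it sends each agent $i$ an arbitrary $\mathcal F_t$-measurable message $s^i_t$. The action $u^i_t$ is a measurable function of $(y^i_{1:t},s^i_{1:t})$. This covers peer-to-peer schemes, because the hub can simulate them and deliver each agent's transcript. IDSS is the case $s^i_t=\bar y_t$.

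Agents follow the protocol but may pool what they see. The view of a coalition $\mathcal C$ is $V^{\mathcal C}=(y^j,s^j)_{j\in\mathcal C}$. The *leakage* is
$$
\Lambda_k=\max_{1\le|\mathcal C|\le k}\ 2\sum_{i\notin\mathcal C}I(\omega^i;V^{\mathcal C}).
$$
We also set
$$
\beta_i=\alpha_i/\sqrt n,\qquad \pi_i=\beta_i^2,\qquad \delta=k\max_i\pi_i .
$$
Thus $\sum_i\pi_i=1$, and $\delta$ bounds the influence of a coalition. With equal influence factors, $\delta=k/n$.

Let $J^*$ be the least cost of any protocol. The *loss* of a protocol is $n(J-J^*)$.

**Problem 1.** Determine $W_{n,k}(\lambda)$, the infimum of the loss over protocols with $\Lambda_k\le\lambda$.

## III. Derivation of the bounds

We begin with two standard facts. Let $\mathsf P_b$ denote the componentwise $L^2$ projection onto the linear span of the coordinates of a random vector $b$.

**Lemma 1.** If $\omega$ is standard Gaussian, then $\|\mathbb E[\omega\mid V]\|^2\le 2I(\omega;V)$ for every $V$.

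*Proof.* By the Donsker–Varadhan inequality with a linear test function, a law with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to $\mathcal N(0,I)$. Apply this to the conditional law of $\omega$ and average. ∎

**Lemma 2.** If $F=\mathbb E[b\xi^\top]$ and $\Sigma=\mathbb E[bb^\top]$, then
$$
\|\mathsf P_b\xi\|^2=\operatorname{tr}(F^\top\Sigma^\dagger F)=\max_Z\{2\operatorname{tr}(ZF)-\operatorname{tr}(Z\Sigma Z^\top)\}.
$$

*Proof.* Minimize $\|\xi-Zb\|^2$ over $Z$. ∎

### A. Step 1: Gauge transformation and innovations

For any family $(q^i)$, put $q^0=\sum_i\beta_iq^i=\sqrt n\,\bar q$ and $\Delta q^i=q^i-\beta_iq^0$. As in [1], the variables with superscript $0$ obey the deep system, and each family of $\Delta$-variables obeys the local system. The quantity $nJ$ is the sum of the $n+1$ corresponding quadratic costs. The vector $\omega^0$ is standard Gaussian and independent of $(\Delta\omega^i)_i$, and
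$$
\mathbb E[\Delta\omega^i\Delta\omega^{j\top}]=(\mathbf 1_{i=j}-\beta_i\beta_j)I. \tag{1}
$$

For the local system with standard noise, let $L_t$ be the Kalman gain and $\Omega_t$ the innovation covariance. Let $P_t$ be its control Riccati matrix, $\theta_t$ its optimal feedback gain, and $\Psi_t=R_t+B_t^\top P_{t+1}B_t$. Define a linear map $\mathcal K:(y,u)\mapsto(r,a)$ on arbitrary sequences by $\hat x_{1|0}=0$ and
$$
\begin{aligned}
\hat x_{t|t}&=\hat x_{t|t-1}+L_t(y_t-C_t\hat x_{t|t-1}), &\hat x_{t+1|t}&=A_t\hat x_{t|t}+B_tu_t,\\
r_t&=\Omega_t^{-1/2}(y_t-C_t\hat x_{t|t-1}), & a_t&=\Psi_t^{1/2}(u_t-\theta_t\hat x_{t|t}).
\end{aligned}
$$
This map is causal and causally invertible. Define $\tilde{\mathcal K}$ in the same way from the deep system, and set
$$
(r^i,a^i)=\mathcal K(y^i,u^i),\qquad (\xi,e)=\tilde{\mathcal K}(y^0,u^0).
$$
Here $a^i$ is the correction that agent $i$ applies to its local LQG controller, and the agent can compute it alone. The vector $\xi$ is the deep innovation, and $e$ is the deep control error.

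By linearity, $(r^0,a^0)=\mathcal K\tilde{\mathcal K}^{-1}(\xi,e)$. We write this as
$$
r^0=D'\xi+U'e,\qquad a^0=D\xi+Ue. \tag{2}
$$
The four matrices are causal and do not depend on $n$ or on the influence factors. The diagonal blocks of $U$ are $\Psi_t^{1/2}\tilde\Psi_t^{-1/2}$, so $U$ is invertible. Those of $D$ are $\Psi_t^{1/2}(\tilde\theta_t\tilde L_t-\theta_tL_t)\tilde\Omega_t^{1/2}$. Put
$$
G=U^{-1}D,\qquad \chi=\|[D'\ \ U']\|_{\rm op}.
$$

### B. Step 2: The loss of an arbitrary protocol

**Lemma 3.** There are matrices $\Pi,\tilde\Pi$ with orthonormal rows such that, under every protocol, $\xi=\tilde\Pi\omega^0$ and $\Delta r^i=\Pi\Delta\omega^i$. Moreover, $\mathcal F_t=\sigma(\rho,\xi_{1:t},(\Delta r^i_{1:t})_i)$. If $J<\infty$, then $\mathbb E[e\xi^\top]$ is causal and
$$
n(J-J^*)=\|e\|^2+\sum_i\|\Delta a^i\|^2. \tag{3}
$$

*Proof.* Inputs cancel from the error recursion of a Kalman filter. Hence the innovations and filtering errors are fixed linear functions of $\omega^0$ or $\Delta\omega^i$. Whiteness of the innovations under standard noise gives the orthonormal rows.

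The description of $\mathcal F_t$ follows by induction, because earlier actions are $\mathcal F_{t-1}$-measurable. It shows that $e_t$ is independent of $\xi_{t+1:T}$, which gives causality.

Finite cost makes the actions square integrable. Completing squares in each of the $n+1$ systems writes $nJ$ as a constant plus
$$
\sum_t\|\tilde\Psi_t^{1/2}(u^0_t-\tilde\theta_tx^0_t)\|^2+\sum_{i,t}\|\Psi_t^{1/2}(\Delta u^i_t-\theta_t\Delta x^i_t)\|^2.
$$
By Kalman orthogonality, (1), and the independence of $\omega^0$ from the $\Delta\omega^i$, every filtering error at time $t$ is uncorrelated with all innovations up to time $t$. It is therefore independent of $\mathcal F_t$. Replacing the states by their estimates thus changes only the constant, and it produces the right side of (3). That expression vanishes for the strategy of [1], so the constant is $nJ^*$. ∎

The optimal strategy has $a^i=\beta_iD\xi$. The blind strategy has $a^i=0$, so $e=-G\xi$ and its loss is $|G|^2$.

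We call a protocol *common* if $\Delta a^i=0$ for all $i$. Let $W^{\rm com}_{n,k}$ be the value of Problem 1 restricted to common protocols.

### C. Step 3: A scale-free lower bound

Consider a causal matrix $X$ and matrices $N_0,N_1\succeq0$. For $1\le k\le\infty$, put
$$
F=D+UX,\qquad \Sigma=FF^\top+UN_0U^\top+N_1/k,
$$
and define
$$
\Phi_k(\lambda)=\min\big\{|X|^2+\operatorname{tr}N_0+\operatorname{tr}N_1:\ \operatorname{tr}(F^\top\Sigma^\dagger F)\le\lambda\big\}. \tag{4}
$$

This is a semidefinite program. With $M=XX^\top+N_0$, the objective is $\operatorname{tr}(M+N_1)$ and $\Sigma$ is affine in $(X,M,N_1)$. The constraints become
$$
\begin{pmatrix}M&X\\X^\top&I\end{pmatrix}\succeq0,\quad
\begin{pmatrix}\Sigma&F\\F^\top&Y\end{pmatrix}\succeq0,\quad N_1\succeq 0,\quad \operatorname{tr}Y\le\lambda .
$$
The choice $X=-G$ is always feasible, so $\Phi_k$ is finite, convex and nonincreasing. The objective has compact sublevel sets, and the constraint function in (4) is lower semicontinuous by Lemma 2. Hence the minimum is attained, and $\Phi_k(\lambda)$ is lower semicontinuous in $(1/k,\lambda)$.

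The program has a Gaussian interpretation. Take independent $\xi\sim\mathcal N(0,I)$, $\nu\sim\mathcal N(0,N_0)$ and $\eta\sim\mathcal N(0,N_1)$, and let
$$
e=X\xi+\nu,\qquad b=D\xi+Ue+k^{-1/2}\eta. \tag{5}
$$
The objective is then $\|e\|^2+\|\eta\|^2$, and the constraint is $\|\mathsf P_b\xi\|^2\le\lambda$.

**Lemma 4 (Converse).** Every protocol satisfies
$$
n(J-J^*)\ge\Phi_k\Big(\big(\sqrt{\Lambda_k}+\sqrt{\delta Td_y}\big)^2\Big). \tag{6}
$$
For a common protocol, $\Phi_k$ can be replaced by $\Phi_\infty$.

*Proof.* Assume $J<\infty$. Fix a coalition $\mathcal C$ with $|\mathcal C|\le k$, and let $\mathsf P$ project onto any closed space of square-integrable functions of $V^{\mathcal C}$. Split $\xi=\tilde\Pi\sum_i\beta_i\omega^i$ into the terms outside and inside $\mathcal C$. Cauchy–Schwarz and Lemma 1 give
$$
\|\mathsf P\xi\|\le\Big(\sum_{i\notin\mathcal C}\|\mathsf P\omega^i\|^2\Big)^{1/2}+\sqrt{\delta Td_y}\le\sqrt{\Lambda_k}+\sqrt{\delta Td_y}. \tag{7}
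$$

From the protocol, define
$$
X=\mathbb E[e\xi^\top],\qquad N_0=\mathbb E[ee^\top]-XX^\top,\qquad N_1=\sum_i\mathbb E[\Delta a^i\Delta a^{i\top}].
$$
By Lemma 3, $X$ is causal, $N_0,N_1\succeq0$, and the objective in (4) equals the loss.

Now draw $j_1,\dots,j_k$ independently from the distribution $\pi$, independently of everything else, and let
$$
b=\frac1k\sum_{h=1}^k a^{j_h}/\beta_{j_h}.
$$
Given all signals, each summand has mean $a^0$ and covariance $\sum_i\Delta a^i\Delta a^{i\top}$. By (2), $\mathbb E[b\xi^\top]=F$ and $\mathbb E[bb^\top]=\Sigma$.

Given the indices, $b$ is a function of the view of at most $k$ agents. Conditioning on the indices in the maximum of Lemma 2 and applying (7) yields
$$
\operatorname{tr}(F^\top\Sigma^\dagger F)\le\big(\sqrt{\Lambda_k}+\sqrt{\delta Td_y}\big)^2.
$$
This proves (6). A common protocol has $N_1=0$, which gives the last claim. ∎

**Remark 1.** The proof uses only linear regression on the coalition's own measurements and actions. Hence (6) remains true when $\Lambda_k$ is replaced by the largest total variance of outsiders' data that such a regression explains. Encrypting the messages cannot avoid this bound.

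### D. Step 4: Common and zero-sum masks

Fix a triple feasible in (4), with objective value $\phi$. The *masked protocol* is as follows. The hub draws independent vectors $\nu\sim\mathcal N(0,N_0)$ and $\eta^1,\dots,\eta^n\sim\mathcal N(0,N_1)$ in advance. At time $t$ it sends agent $j$ block $t$ of
$$
s^j=F\xi+U\nu+\eta^j-\sum_i\pi_i\eta^i .
$$
The agent runs the local filter on $(y^j,u^j)$ and applies
$$
u^j_t=\theta_t\hat x^j_{t|t}+\beta_j\Psi_t^{-1/2}s^j_t .
$$
Thus $a^j=\beta_js^j$. The hub needs only $\bar y$, because it can recover $u^0$, and then $\xi$, from $y^0$ and its own messages.

**Lemma 5 (Achievability).** If $\delta<1/2$, the masked protocol has loss at most $\phi$, and
$$
\sqrt{\Lambda_k}\le\frac{\sqrt\lambda+\sqrt\delta\,\big(\sqrt{d_\omega}+\chi\sqrt{Td_y+\phi}\big)}{1-2\delta}. \tag{8}
$$

*Proof.* The individual masks cancel in $a^0=\sum_j\pi_js^j$, so $e=X\xi+\nu$. By (3), the loss is
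$$
|X|^2+\operatorname{tr}N_0+\Big(1-\sum_i\pi_i^2\Big)\operatorname{tr}N_1\le\phi .
$$
Fix $\mathcal C$ and put $p=\sum_{j\in\mathcal C}\pi_j\le\delta$. The view $V=V^{\mathcal C}$ is equivalent to $(s^{\mathcal C},r^{\mathcal C})$, and all variables are jointly Gaussian.

*(a) Messages.* Form the affine combination
$$
\sum_{j\in\mathcal C}\Big(\pi_j+\frac{1-p}{|\mathcal C|}\Big)s^j
=F\xi+U\nu+\frac{1-p}{|\mathcal C|}\sum_{j\in\mathcal C}\eta^j-\sum_{i\notin\mathcal C}\pi_i\eta^i.
$$
The differences $s^j-s^{j'}$ within $\mathcal C$ are independent of the pair formed by this vector and $\omega^0$. The covariance of this vector is at least $(1-p)^2\Sigma$. Lemma 2 and $\tilde\Pi\tilde\Pi^\top=I$ give
$$
\|\mathbb E[\omega^0\mid s^{\mathcal C}]\|^2\le\lambda/(1-p)^2 .
$$

*(b) Measurements.* Let $\check r^j=r^j-\mathbb E[r^j\mid s^{\mathcal C}]$ for $j\in\mathcal C\cup\{0\}$. The $\Delta r^j$ are independent of $\omega^0$ and the masks, so $\check r^j=\beta_j\check r^0+\Delta r^j$. By (1), $\operatorname{Cov}(\check r^{\mathcal C})\succeq(1-p)I$.

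By Bessel's inequality, the cross-covariance of $\omega^0$ and $\check r^{\mathcal C}$ has squared norm at most $p\|r^0\|^2$. By (2), $\|r^0\|^2\le\chi^2(Td_y+\phi)$. Therefore
$$
\|\mathbb E[\omega^0\mid V]\|^2\le\frac{\lambda}{(1-p)^2}+\frac{p}{1-p}\chi^2(Td_y+\phi).
$$

*(c) Individuals.* Let $\zeta=(1-p)^{-1/2}\sum_{i\notin\mathcal C}\beta_i\omega^i$ and $H=\operatorname{Cov}(\mathbb E[\zeta\mid V])\preceq I$. The view depends on outsiders' data only through $\zeta$. Hence, for $i\notin\mathcal C$,
$$
\operatorname{Cov}(\mathbb E[\omega^i\mid V])=q_iH,\qquad q_i=\pi_i/(1-p),
$$
and
$$
2I(\omega^i;V)=-\log\det(I-q_iH)\le\frac{q_i\operatorname{tr}H}{1-q_i}.
$$
The $q_i$ sum to one, so these terms sum to at most $(1-p)\operatorname{tr}H/(1-2\delta)$.

Finally, $\sqrt{1-p}\,\zeta=\omega^0-\sum_{j\in\mathcal C}\beta_j\omega^j$, which gives
$$
\sqrt{(1-p)\operatorname{tr}H}\le\|\mathbb E[\omega^0\mid V]\|+\sqrt{p\,d_\omega}.
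$$
Combining this with (b) and $(1-\delta)^2\ge1-2\delta$ proves (8). ∎

### E. Step 5: Long horizons

**Assumption 2 (Stationarity).** The matrices are constant for $1\le t\le T$ and do not depend on $T$. The filter and control algebraic Riccati equations of both systems have stabilizing positive semidefinite solutions. The matrices $E_0E_0^\top$, $\tilde E_0\tilde E_0^\top$, $Q_{T+1}$ and $\tilde Q_{T+1}$ equal the respective solutions.

All gains are then constant. Under the blind strategy, the deep system is in feedback with the local controller. This loop has state matrix
$$
\mathcal A=\begin{pmatrix}\tilde A+\tilde B\theta L\tilde C&\tilde B\theta(I-LC)\\(A+B\theta)L\tilde C&(A+B\theta)(I-LC)\end{pmatrix}.
$$
Let $\kappa=1$ if $\mathcal A$ has an eigenvalue of modulus greater than one, and $\kappa=0$ otherwise. Let $m$ be the size of its largest unit-circle Jordan block, with $m=0$ if there is none. Define
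$$
\varepsilon=\max\{\ell,(\ell/k)^{1/(2m+1)}\},\qquad
\psi_k(\ell)=1+\frac{\kappa}{\ell}+\varepsilon^{1-2m}. \tag{9}
$$

We use the delay variable $z$, so a transfer matrix is *stable* if it has no pole in $|z|\le1$. Integrals are over the unit circle with normalized measure, $\|Z\|_2^2=\int|Z|^2$, and $\|Z\|_\infty=\sup|Z|$. For $Z=\sum_jZ_jz^j$, let $[Z]=(Z_{s-t})_{s,t\le T}$.

We use the following standard facts [14, Ch. 2 and 6]:

- $\|[Z]\|_{\rm op}\le\|Z\|_\infty$ and $|[Z]|\le\sqrt T\|Z\|_2$.
- For smooth $Z$ and $Y$, the norm $|[Z][Y]-[ZY]|$ is bounded in $T$. It is zero when both are stable.

**Lemma 6.** Under Assumption 2, the matrices in (2) are Toeplitz sections of stable rational transfer matrices, denoted by the same letters. In particular, $\chi$ is bounded in $T$.

In $|z|\le1$, both $G$ and $U^{-1}$ have poles exactly at the reciprocals of the eigenvalues of $\mathcal A$ of modulus at least one. The order of each pole is the size of the largest corresponding Jordan block.

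*Proof.* The maps $\mathcal K$ and $\mathcal K^{-1}$ have the Schur stable state matrices $A(I-LC)$ and $A+B\theta$, and similarly for the deep system. Hence $\mathcal K\tilde{\mathcal K}^{-1}$ and its inverse are stable. In particular, $DY_1+UY_2=I$ for some stable $Y_1,Y_2$. The identities $G=U^{-1}D$ and $U^{-1}=GY_1+Y_2$ show that $G$ and $U^{-1}$ have the same poles and orders in the closed disk.

The cascade $\mathcal K\tilde{\mathcal K}^{-1}$ with $\xi=0$ realizes $U$ with a Schur stable state matrix. The state matrix of the inverse realization is obtained by imposing $a^0=0$, and it equals $\mathcal A$. It differs from the stable matrix by a term that is both a state feedback and an output injection. The inverse realization is therefore stabilizable and detectable. Its part with eigenvalues of modulus at least one is thus minimal, which proves the claim. ∎

Below, $K$ denotes positive constants that depend only on the system matrices and may change between occurrences.

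**Proposition 1.** Under Assumption 2, there is $\ell_0>0$ such that, for $0<\ell\le\ell_0$, $1\le k\le\infty$ and all sufficiently large $T$,
$$
\psi_k(\ell)/K\le1+\Phi_k(T\ell)/T\le K\psi_k(\ell).
$$

*Proof of the upper bound.* Write $G=G_u+G_s$, where $G_u$ is the sum of the principal parts at the poles in the open disk. Both $G_u$ and $UG_s=D-UG_u$ are bounded on the circle.

Suppose first that $m\ge1$. Let $z_j$ be the poles on the circle, and let $d(z)$ be the distance to the nearest one. Set
$$
p_j=\frac{\varepsilon}{1+\varepsilon-z/z_j},\qquad q=\prod_j(1-p_j^2)^m,\qquad \varpi=\sum_j|p_j|^2,\qquad \sigma=\varepsilon^{-2m}\varpi .
$$
On the circle, $|1+\varepsilon-z/z_j|\ge\max\{\varepsilon,|z-z_j|\}$. Consequently,
$$
|q|\le K\min\{1,d/\varepsilon\}^m,\qquad |1-q|\le K\varpi,\qquad \int\varpi\le K\varepsilon .
$$
Also $|G_s|\le Kd^{-m}$, and $qG_s$ is real rational and stable.

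In (5), take $X=-[qG_s]$. Let $\nu$ and $\eta$ be windows of stationary processes with spectral densities $(\sigma+\kappa/\ell)I$ and $\sigma I$. The objective divided by $T$ is at most
$$
K\int\max\{\varepsilon,d\}^{-2m}+K\int\sigma+K\kappa/\ell\le K\psi_k(\ell).
$$

It remains to check the constraint. The signal part of $b$ has transfer matrix $F=U(G_u+(1-q)G_s)$. The noise part has spectral density $N=(\sigma+\kappa/\ell)UU^*+\sigma I/k$. By Wiener's smoothing formula, the two-sided stationary version of $b$ explains variance $\int f$ of each $\xi_t$, where
$$
f=\operatorname{tr}F^*(FF^*+N)^{-1}F\le\min\{d_u,\operatorname{tr}F^*N^{-1}F\}.
$$
Bounding $N$ below by each of its terms gives, almost everywhere,
$$
\begin{aligned}
\operatorname{tr}F^*N^{-1}F&\le2\ell|G_u|^2+\frac{2|1-q|^2}{\sigma}\min\{|G_s|^2,k|UG_s|^2\}\\
&\le K\ell+K\varepsilon^{2m}\varpi\min\{d^{-2m},k\}.
\end{aligned}
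$$
Using the term $k$ gives $\int f\le K\ell+Kk\varepsilon^{2m+1}$. Using $f\le d_u$ where $d\le\varepsilon$, and the term $d^{-2m}$ elsewhere, gives $\int f\le K\ell+K\varepsilon$. Since $\min\{\varepsilon,k\varepsilon^{2m+1}\}=\ell$, we obtain $\int f\le K\ell$.

If $m=0$, take $q=1$ and $\sigma=0$. The same two bounds hold, with $F=0$ when $\kappa=0$.

The finite-horizon vector $b$ differs from its stationary version by a linear function of the initial states of the filters $F$ and $U$. These form a fixed number of scalar variables. Each adds at most one to the explained variance of $\xi$, by Bessel's inequality. Hence $\|\mathsf P_b\xi\|^2\le KT\ell+O(1)$.

Dividing $\ell$ by a suitable constant completes this part, because it changes $\psi_k$ by a bounded factor, uniformly in $k$.

*Proof of the lower bound.* Take an optimal triple in (5). Put $\varphi=\Phi_k(T\ell)/T$, which is bounded in $T$ by the upper bound. Let $\hat\xi=\mathsf P_b\xi$. For any smooth complex $d_y\times d_u$ function $Z$ on the circle,
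$$
\mathbb E[(\xi-\hat\xi)^\top[Z]b]=0.
$$
Write
$$
[Z]b=[ZD]\xi+[ZU]e+k^{-1/2}[Z]\eta+H_1\xi+H_2e,
$$
where $|H_1|$ and $|H_2|$ are bounded in $T$. Since $\operatorname{Cov}(\xi-\hat\xi)\preceq I$, the last two terms contribute $O(\sqrt T)$. Using $\|\hat\xi\|^2\le T\ell$ and dividing by $T$, we obtain
$$
\begin{aligned}
&\Big|\int\operatorname{tr}(ZD)+\frac1T\operatorname{tr}([ZU]X)\Big|\\
&\qquad\le\sqrt\ell\,\Big(\|ZD\|_2+\big(\|ZU\|_\infty+k^{-1/2}\|Z\|_\infty\big)\sqrt\varphi\Big)+o(1).
\end{aligned} \tag{10}
$$

*Unstable modes.* If $\kappa=1$, choose a constant matrix $Y$ such that $\operatorname{tr}(YG)$ is an entry of $G$ with a pole in the open disk. Choose a scalar polynomial $g$ with two properties: $gU^{-1}$ has no pole on the circle, and $g\operatorname{tr}(YG)$ has exactly one pole in the closed disk, which is simple with residue one.

Let $Z=zgYU^{-1}$. The residue theorem gives $\int\operatorname{tr}(ZD)=1$. The matrix $[ZU]$ is strictly block lower triangular, so $\operatorname{tr}([ZU]X)=0$. Hence (10) gives
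$$
1\le K\sqrt\ell\,(1+\sqrt\varphi)+o(1),
$$
and $1+\varphi\ge1/(K\ell)$ for large $T$.

*Unit-circle modes.* If $m\ge1$, choose $z_0$ on the circle and a constant $Y$ such that $(z-z_0)^m\operatorname{tr}(YG)\to1$ as $z\to z_0$. For small $\tau$, take a smooth function $0\le h\le1$ with $\int h=\tau$, supported on an arc of measure $2\tau$ around $z_0$. Let $Z=h\,(z-z_0)^mYU^{-1}$.

By Lemma 6, $Z$ is smooth, and
$$
\Big|\int\operatorname{tr}(ZD)\Big|\ge\frac\tau2,\qquad \|Z\|_\infty\le K,\qquad \|ZD\|_2\le K\sqrt\tau,\qquad \|ZU\|_\infty\le K\tau^m .
$$
Moreover, $T^{-1}|\operatorname{tr}([ZU]X)|\le\|ZU\|_2\sqrt\varphi\le K\tau^{m+1/2}\sqrt\varphi$. Thus (10) gives
$$
\frac\tau2\le K\sqrt{\ell\tau}+K\Big(\tau^{m+1/2}+\sqrt\ell\,\tau^m+\sqrt{\ell/k}\Big)\sqrt\varphi+o(1).
$$
Take $\tau$ to be a large constant multiple of $\varepsilon$, which is allowed when $\ell_0$ is small. The first term on the right is then at most $\tau/4$, and each term in parentheses is at most $\tau^{m+1/2}$. Hence $\varphi\ge\varepsilon^{1-2m}/K$ for large $T$. Together with the previous case and $1+\varphi\ge1$, this proves the lower bound. ∎

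## IV. Main results

### A. Solution of Problem 1 for large teams

**Theorem 1 (Privacy–cost frontier).** Let Assumption 1 hold. Every protocol satisfies (6), for all $n$, $k$ and $T$. Now fix the horizon, the system matrices and $\lambda>0$, and consider a sequence of teams with $\delta\to0$.

1. If $k$ is fixed, then $W_{n,k}(\lambda)\to\Phi_k(\lambda)$.
2. If $k\to\infty$, then $W_{n,k}(\lambda)\to\Phi_\infty(\lambda)$.
3. In either case, $W^{\rm com}_{n,k}(\lambda)\to\Phi_\infty(\lambda)$.

These limits are achieved by masked protocols, whose hub observes only $\bar y$.

*Proof.* Lemma 4 and lower semicontinuity in $(1/k,\lambda)$ give the lower limits.

For the upper limits, apply Lemma 5 to an optimal triple at a budget $\lambda'<\lambda$. By (8), the leakage is eventually below $\lambda$. Then let $\lambda'\uparrow\lambda$ and use continuity of a finite convex function on $(0,\infty)$. In parts 2 and 3, use a triple optimal for $\Phi_\infty$. It has $N_1=0$, so it is feasible for every $k$ and defines a common protocol. ∎

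Let $G_{\ge t,\le t}$ be the submatrix of $G$ with block rows $t,\dots,T$ and block columns $1,\dots,t$. Put $\gamma=\max_t\|G_{\ge t,\le t}\|_{\rm op}$.

**Theorem 2 (The two ends of the frontier).** Let Assumption 1 hold. Fix the horizon and the system matrices, and let $\delta\to0$.

1. The optimal IDSS strategy has $\Lambda_k\to Td_y$. Broadcasting $D\xi$ instead is also exactly optimal and has $\Lambda_k\to\operatorname{rank}D$. Every sequence of protocols with $J-J^*=o(1/n)$ has $\liminf\Lambda_1\ge\operatorname{rank}D$.
2. Every sequence of protocols with $\Lambda_1\to0$ has $\liminf n(J-J^*)\ge|G|^2$, which is the loss of the blind strategy.
3. For all $\lambda\ge0$, $\Phi_\infty(\lambda)\ge|G|^2-\gamma^2\lambda$. Equality holds for $\lambda\le1$.

*Proof.* *Part 1.* Under IDSS, the view is equivalent to $(\xi,r^{\mathcal C})$. Inequality (7) gives $\sqrt{\Lambda_k}\ge(1-\sqrt\delta)\sqrt{Td_y}$. Parts (b) and (c) of the proof of Lemma 5 apply with $\xi$ as the message. They give (8) with $\lambda=Td_y$ and $\phi=0$.

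Next, $\Phi_k(\lambda)=0$ exactly when the zero triple is feasible, that is, when
$$
\lambda\ge\operatorname{tr}\big(D^\top(DD^\top)^\dagger D\big)=\operatorname{rank}D .
$$
The masked protocol of the zero triple broadcasts $D\xi$. Lemmas 4 and 5 give the remaining claims.

*Part 2.* At $\lambda=0$, the constraint forces $F=0$, so $\Phi_1(0)=|G|^2$. Apply (6) and lower semicontinuity.

*Part 3.* Arveson's distance formula [15] states that $\gamma$ is the minimum of $\|G+Y\|_{\rm op}$ over strictly block upper triangular $Y$. Take a minimizer.

In (5) with $k=\infty$, let $h=U^{-1}b=G\xi+e$. The matrix $\mathbb E[h\xi^\top]$ is causal, so
$$
\mathbb E[h^\top G\xi]=\mathbb E[h^\top(G+Y)\mathsf P_b\xi]\le\gamma\sqrt\lambda\,\|h\|.
$$
Therefore
$$
\|e\|^2\ge|G|^2-2\gamma\sqrt\lambda\,\|h\|+\|h\|^2\ge|G|^2-\gamma^2\lambda .
$$

For equality, take $t$ attaining $\gamma$ and a corresponding unit right singular vector $v$, padded with zeros. Let $g$ be $Gv$ with its blocks before $t$ set to zero. The triple
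$$
X=\lambda gv^\top-G,\qquad N_0=\lambda(1-\lambda)gg^\top,\qquad N_1=0
$$
has $F=\lambda Ugv^\top$ and $\Sigma=\lambda Ugg^\top U^\top$. It is feasible, and its objective is $|G|^2-\gamma^2\lambda$. ∎

**Remark 2.** If every $\tilde\theta_t\tilde L_t-\theta_tL_t$ has full column rank, so does $D$. The natural encryption of [1] is then asymptotically the best that any optimal protocol can offer. If $d_u<d_y$, its limiting leakage can always be reduced to at most $Td_u$ at no cost.

### B. Long-run scaling laws

**Theorem 3.** Let Assumptions 1 and 2 hold. There are constants $K_0,\ell_0>0$, depending only on the system matrices, with the following property. If $0<\ell\le\ell_0$ and $\delta\,\psi_k(\ell)\le\ell/K_0$, then for all sufficiently large $T$,
$$
\frac{\psi_k(\ell)}{K_0}\le1+\frac{W_{n,k}(T\ell)}{T}\le K_0\,\psi_k(\ell),
$$
with $\psi_k$ as in (9). The same statement holds for $W^{\rm com}_{n,k}$, with $\psi_\infty$ in both the hypothesis and the conclusion.

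*Proof.* Since $\psi_k\ge1$, a large $K_0$ ensures that $\delta d_y\le\ell$ and $\delta\le1/4$. Lemma 4 then gives $W_{n,k}(T\ell)\ge\Phi_k(4T\ell)$.

For the other direction, apply Lemma 5 to an optimal triple at budget $T\ell/16$. We have $d_\omega\le KT$, $\chi\le K$ and $\phi\le KT\psi_k(\ell)$. By (8),
$$
\sqrt{\Lambda_k/T}\le\tfrac12\sqrt\ell+K\sqrt{\delta\psi_k(\ell)}\le\sqrt\ell
$$
when $K_0$ is large. Hence $W_{n,k}(T\ell)\le\Phi_k(T\ell/16)$.

Proposition 1 completes the proof. For common protocols, use $\Phi_\infty$ throughout. ∎

The team is fixed in Theorem 3 while the horizon grows. The bounds therefore account for anything that agents may learn through the plant over an arbitrarily long run.

**Example.** Take two-dimensional agents with $A=Q=0$ and $B=C=E=S=R=\bar Q=I$. Let all other barred matrices vanish except $\bar A$, and use the boundary conditions of Assumption 2. Then $\theta=0$ and $\mathcal A=\operatorname{diag}(\bar A,0)$. In the regime of Theorem 3:

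- If $\bar A=2I$, the loss per step has order $\ell^{-1}$, and common protocols achieve this order. In particular, instability puts no positive floor under the leakage rate that holds for all team sizes.
- If $\bar A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, the best common protocol loses order $\ell^{-3}$. Against single agents, individual masks reduce this to $\ell^{-3/5}$. Against coalitions of size $k\ge\ell^{-4}$, no protocol improves on the order $\ell^{-3}$.

### C. Extension to protecting only the process noise

One may wish to protect only the variables $w^i=w^i_{0:T}$ that drive an agent's state, and not its sensor noise.

**Corollary 1.** If, in addition, $\tilde C$ and $\tilde E$ have full row rank, then Theorem 3 holds with $w^i$ in place of $\omega^i$ in the definition of leakage.

*Proof.* The new leakage $\Lambda^w_k$ is at most $\Lambda_k$, so the upper bounds persist.

Let $\Pi_w$ consist of the columns of $\tilde\Pi$ that act on $w^0$. When $v^0=0$, the deep prediction error $\check x$ satisfies
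$$
\check x_1=\tilde E_0w^0_0,\qquad \check x_{t+1}=\tilde A(I-\tilde L\tilde C)\check x_t+\tilde Ew^0_t,\qquad \xi_t=\tilde\Omega^{-1/2}\tilde C\check x_t .
$$
The filter Riccati equation gives $\tilde E_0\tilde E_0^\top\succeq\tilde E\tilde E^\top\succ0$. Solving first for $\check x$ and then for $w^0$ gives a right inverse of $\Pi_w$ whose operator norm is bounded in $T$.

By Lemma 3, $\omega^0-\tilde\Pi^\top\xi$ is independent of $\mathcal F_T$. For the vector $b$ in the proof of Lemma 4, it follows that $\mathsf P_bw^0=\Pi_w^\top\mathsf P_b\xi$. Applying the argument of that proof to $w^0$ gives
$$
\|\mathsf P_b\xi\|\le K\|\mathsf P_bw^0\|\le K\big(\sqrt{\Lambda^w_k}+\sqrt{\delta d_\omega}\big).
$$
Thus $\Lambda^w_k\le T\ell$ forces a loss of at least $\Phi_k(KT\ell)$, or $\Phi_\infty(KT\ell)$ for a common protocol. Proposition 1 applies. ∎

## V. Conclusions

We determined how far the natural encryption of an LQG deep structured team can be improved when coalitions have small influence. For a fixed horizon, the limiting frontier over all protocols is one scale-free semidefinite program. The average shared in [1] is all that the hub needs to receive, and only its outgoing messages must change. For stationary teams, the order of the long-run cost of privacy is set by the deep closed loop without communication and by the coalition size.

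The results assume Gaussian primitives, a trusted hub and agents that follow the protocol. The sharp constants in Theorem 3, and the frontier for coalitions that hold a fixed share of the influence, remain open.
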